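# Regression-tree Tuning and the Conformal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on a compact doubling metric space from an i.i.d. stream with bounded labels. The marginal is arbitrary, and the learner sees the inputs only through distances that may be wrong by a fixed factor $\kappa\in(1,2]$. We prove that a tree-based procedure with update time $\mathcal O(\log n\log\log n)$ is nearly optimal at each Hölder target separately. Its risk is $\mathcal O\big((R_n+1/n)\log^2 n\big)$, where $R_n$ is the best worst-case risk of any learner that is told the target in advance. On Ahlfors regular spaces we then determine how much smoothness can help. The limit is set by the conformal dimension $Q$, which can be much smaller than the metric dimension: $2/(2+Q)$ is the critical rate exponent for learning uniformly Hölder bump functions. Finally, when a Hölder target has optimal exponent $2/(2+D)$ with $D\ge Q$, the number $D$ is the infimal dimension of a quasisymmetrically equivalent regular metric in which the target is Lipschitz.

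## 1 Introduction

Tree-based regressors suit data streams because an update or a query visits few nodes. Kpotufe and Orabona [14] showed that such a regressor can be tuned online to the unknown dimension $d$ of a metric space. For Lipschitz targets and regular marginals they obtain risk $\tilde{\mathcal O}(n^{-2/(2+d)})$ with logarithmic update time. They left open the question of optimal adaptation to the smoothness of the target.

On a general metric space it is not clear what a complete answer should be. There are no derivatives, and Hölder exponents are only one way to measure smoothness. We therefore ask two questions that involve no choice of smoothness scale. What is the best possible rate at a given target? And how much of the curse of dimension remains when the target is as favorable as possible?

The first question is usually empty, since the learner that outputs $f$ has zero risk at $f$. It becomes meaningful when inputs are seen only through approximate distances, because knowing $f$ does not tell the learner where the inputs are. This restriction is natural, as a metric is typically a modeling choice and is often computed approximately. We answer both questions in this model, in the worst case over marginals.

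The answer to the first is that a tree does essentially as well as any learner, at every Hölder target. The answer to the second is an invariant from geometric group theory, the conformal dimension.

### 1.1 Technical Overview of Results

Let $M_f(\epsilon)$ be the largest number of separated balls of a common radius on each of which $f$ varies by more than $\epsilon$. Let $\epsilon_n(f)$ solve $M_f(\epsilon)\approx n\epsilon^2$.

On a compact doubling space, our procedure has risk $\mathcal O\big((\epsilon_n(f)^2+1/n)\log^2 n\big)$ at every Hölder target, under every marginal (Theorem 1). It knows neither the space nor the target. Conversely, every learner has worst-case risk at least $c\,\epsilon_n(f)^2-1/n$, even if it knows both (Theorem 2). A slightly weaker bound holds infinitely often on one fixed stream, provided $n\epsilon_n(f)^2\to\infty$.

Each Hölder target thus has its own optimal exponent $2/(2+D(f))$. On an Ahlfors regular space with conformal dimension $Q$, we show that $\max\{D(f),Q\}$ is the infimal dimension of a regular metric that is quasisymmetric to the given one and makes $f$ Lipschitz (Theorem 3). Down to the threshold $Q$, adapting to smoothness is therefore the same as adapting to dimension in an unknown metric.

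The threshold is a real barrier. If $Q>0$, then for every large $n$ there is a ball such that every function separating it from the outside of its double, with given scale-invariant Hölder parameters, has optimal risk at least of order $(n\log n)^{-2/(2+Q)}$. The exponent is sharp (Theorem 4).

### 1.2 Related Work

Adaptation to smoothness is well understood when optimality refers to a class of targets. Examples include adaptive partitions under arbitrary marginals [1], kernel regression on metric spaces [13], and online tree methods [16, 18]. For recent work on Lipschitz regression in metric spaces see [12]. Our algorithm uses familiar parts: online nets [14, 15] and Lepski-type comparisons of confidence intervals [9].

The new statistical point is a matching lower-bound at each target. The individual lower-bounds of [10, Chapter 3] and [14] produce some hard target in a class, and superefficiency [5] is the usual obstacle to saying more. We borrow from [10, 14] the devices of reserving one region for each sample size and applying Fatou's lemma.

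Conformal dimension is due to Pansu [22], and its Ahlfors regular version to Bourdon and Pajot [4]; see [19]. The exponent $D(f)$ is closely related to the Besov spaces of [4]. For connected, approximately self-similar spaces, Bourdon and Kleiner [3] proved that these Besov spaces separate points exactly above $Q$. In that case their theorem gives the geometric content of our Corollary 2.

Theorem 4 needs no self-similarity and holds at every large sample size. It rests on a theorem of Carrasco Piaggio [6, 21], together with a recursive refinement of covers in the spirit of Eriksson-Bique [8]. The metric in Theorem 3 is obtained by deforming with a doubling measure, an idea of David and Semmes [7]. We know of no earlier link between conformal dimension and rates of estimation.

## 2 Preliminaries

### 2.1 Notions of dimension

Throughout, $(\mathcal X,\rho)$ is compact with diameter $1$. It is *doubling*: every ball is covered by a bounded number of balls of half its radius. Balls $B(x,r)$ are closed. A set is $r$-*separated* if its points are at mutual distance at least $r$.

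**Definition 1.** A metric on $\mathcal X$ is **(Ahlfors) $d$-regular**, $d>0$, if some Borel measure $m$ satisfies $m(B(x,r))\asymp r^d$ for all $x$ and all $r$ up to the diameter.

This is the metric measure-dimension of [14]. Here $m$ need not be the marginal of the data.

**Definition 2.** A metric $\theta$ is **quasisymmetric** to $\rho$ if there is a homeomorphism $\eta$ of $[0,\infty)$ such that
$$\frac{\theta(x,y)}{\theta(x,z)}\le\eta\left(\frac{\rho(x,y)}{\rho(x,z)}\right)\qquad(x\ne z).$$
If $\rho$ is regular, its **conformal dimension** $Q$ is the infimum of all $p$ such that some $p$-regular metric is quasisymmetric to $\rho$.

Such a change of metric keeps balls roughly round, but may rescale different places very differently. Quasisymmetry is an equivalence relation.

**Lemma 1** ([11, Proposition 10.8, Theorem 11.3, Corollary 11.5]). *Let $\rho$ be regular and $\theta$ quasisymmetric to $\rho$. One can take $\eta(t)=C\max\{t^a,t^{1/a}\}$ for some $a\in(0,1]$, and each metric is bounded by a multiple of a positive power of the other. If $A\subset B$ and $t=\operatorname{diam}_\rho A/\operatorname{diam}_\rho B>0$, then*
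$$\frac1{2\eta(1/t)}\le\frac{\operatorname{diam}_\theta A}{\operatorname{diam}_\theta B}\le\eta(2t).$$

A *target* is a continuous function $f:\mathcal X\to[-1,1]$. It is *Hölder* if $|f(x)-f(y)|\le\lambda\rho(x,y)^\alpha$ for some $\alpha,\lambda>0$. For any function $f$ write
$$\omega_f(x,r)=\sup_{y\in B(x,r)}|f(y)-f(x)|.$$

**Definition 3.** Let $M_f(\epsilon)$ be the largest size, over all $r>0$, of an $r$-separated subset of $\{x:\omega_f(x,r)>\epsilon\}$. Put
$$\epsilon_n(f)=\inf\{\epsilon>0:M_f(\epsilon)\le n\epsilon^2\},\qquad D(f)=\inf\{p>0:M_f(\epsilon)=\mathcal O(\epsilon^{-p})\}.$$

Since $M_f$ is nonincreasing, $M_f(\epsilon)\le n\epsilon^2$ holds for $\epsilon>\epsilon_n(f)$ and fails for $\epsilon<\epsilon_n(f)$.

We often use two consequences of doubling. Both follow by taking maximal separated subsets. Let $Z$ be $(t/L)$-separated. Then, with $C$ depending only on $L$ and the doubling constant:

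- **(P1)** $Z$ has an $Lt$-separated subset of size at least $|Z|/C$.
- **(P2)** If each point of $Z$ is within $Lt$ of $\{x:\omega_f(x,t)>\epsilon\}$, then $|Z|\le CM_f(\epsilon)$.

### 2.2 Problem Setup

Fix $\kappa\in(1,2]$, which may be arbitrarily close to $1$. A *stream for $f$* consists of:

- i.i.d. pairs $(x_t,Y_t)$ with any marginal $\mu$ on $\mathcal X$, such that $|Y_t|\le2$ and $\mathbb E[Y_t\mid x_t]=f(x_t)$;
- a symmetric Borel function $\rho'$ with $\rho/\kappa\le\rho'\le\kappa\rho$, the *reported distance*.

A *learner* computes $f_n(x)$ from $Y_1,\dots,Y_n$ and the reported distances among $x_1,\dots,x_n,x$. It may be randomized and has no computational limits.

**$L_2$ error:** The risk on a stream is $\mathbb E\|f_n-f\|_{2,\mu}^2$. Our benchmark is
$$R_n(f)=\inf_{\text{learners}}\ \sup_{\text{streams for }f}\ \mathbb E\|f_n-f\|^2_{2,\mu}.$$
The learner in the infimum may depend on $(\mathcal X,\rho)$ and on $f$.

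In our lower-bounds $\rho'$ is a metric on $\mathcal X$. They can therefore also be read as statements about exact distances in a metric that is known only up to the factor $\kappa$.

### 2.3 Algorithm

The procedure maintains one collection of cells for each radius $r_j=8^{-j}$, down to depth $H(t)=\lceil\ln t\cdot\ln\ln(t+2)\rceil$. A query moves from coarse to fine levels and changes its estimate only as much as each level requires.

**Algorithm 1** Multiscale incremental regressor.

*Update with $(x_t,Y_t)$.* For $j=0,\dots,H(t)$:

1. Assign $x_t$ to the oldest level-$j$ center $z$ with $\rho'(x_t,z)\le r_j$.
2. If there is none, make $x_t$ a level-$j$ center and assign it to itself. For $j\ge1$, its parent is the level-$(j-1)$ center to which $x_t$ was assigned.
3. Update the count and the mean label of the assigned center.

*Query $x$ at time $n$.* Set $v=0$. For $j=0,\dots,H(n)$:

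1. Find the oldest level-$j$ center $z$ with $\rho'(x,z)\le r_j$. If there is none, skip this level.
2. With $k$ the count and $\bar Y$ the mean label of $z$, replace $v$ by the nearest point of
$$I_j=\left[\bar Y-6\sqrt{\ln n/k},\ \bar Y+6\sqrt{\ln n/k}\right].$$

Return $v$ clipped to $[-1,1]$.

The *cell* of a center is the set of points that would be assigned to it. A cell never changes after its creation. In the metric $\rho$, level-$j$ cells have diameter at most $4r_j$, and their centers are $(r_j/2)$-separated.

## 3 Discussion of Results

### 3.1 Time complexity

**Lemma 2.** *An update or a query at time $n$ takes $\mathcal O(H(n)+1)$ distance evaluations and arithmetic operations. The constant depends only on the doubling constant.*

*Proof.* Let $W_j$ be the set of level-$j$ centers $z$ with $\rho'(x,z)\le8r_j$. If $z\in W_j$ has parent $z'$, then $\rho(x,z')\le16r_j+2r_{j-1}=4r_{j-1}$, so $z'\in W_{j-1}$. Hence $W_j$ is found by scanning the children of $W_{j-1}$. Doubling bounds $|W_j|$, the number of children of a center, and the number of level-$0$ centers. $\square$

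### 3.2 Convergence rates

**Theorem 1.** *Let $f$ be a Hölder target with parameters $\alpha,\lambda$. On every stream for $f$ and for all $n\ge2$, Algorithm 1 satisfies*
$$\mathbb E\|f_n-f\|_{2,\mu}^2\le C\left(\epsilon_n(f)^2+\frac1n\right)\log^2n,$$
*where $C$ depends only on $\alpha$, $\lambda$ and the doubling constant.*

On a $d$-regular space $M_f(\epsilon)=\mathcal O(\epsilon^{-d/\alpha})$, which gives the rate $\tilde{\mathcal O}(n^{-2\alpha/(2\alpha+d)})$ without knowledge of $\alpha$ or $d$. The bound can be much smaller than this. The Hölder condition serves only to limit the depth of the tree.

### 3.3 Lower-bounds

**Theorem 2.** *Let $f$ be any target.*

*(a) For all $n$, $R_n(f)\ge c\,\epsilon_n(f)^2-1/n$, where $c>0$ depends only on $\kappa$ and the doubling constant.*

*(b) Suppose $n\epsilon_n(f)^2\to\infty$, and let $\beta_n>0$ tend to $0$. For every learner there is one stream for $f$ on which*
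$$\limsup_{n\to\infty}\frac{\mathbb E\|f_n-f\|_{2,\mu}^2}{\beta_n\,\epsilon_n(f)^2}=\infty.$$

**Corollary 1.** *For every Hölder target, the risk of Algorithm 1 on any stream is $\mathcal O\big((R_n(f)+1/n)\log^2n\big)$. Moreover,*
$$D(f)=\inf\left\{p>0:R_n(f)=\mathcal O\big(n^{-2/(2+p)}\big)\right\}.$$

*Proof.* By Definition 3, $M_f(\epsilon)=\mathcal O(\epsilon^{-p})$ is equivalent to $\epsilon_n(f)=\mathcal O(n^{-1/(2+p)})$. Combine this with Theorems 1 and 2(a). $\square$

In this model, then, no prior knowledge about a Hölder target improves on the exponent that the tree finds by itself. The condition $\kappa>1$ matters. Exact Euclidean distances determine coordinates up to an isometry, and an affine target can then be fitted by least squares.

### 3.4 Smoothness and conformal dimension

The next theorem is a converse to rate bounds of the kind proved in [14]. Those bounds derive a rate from a Lipschitz condition on a regular space. Here the rate produces the metric.

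**Theorem 3.** *Let $\rho$ be regular and let $f$ be a Hölder target. Then*
$$\inf\{p: f\text{ is Lipschitz for some $p$-regular metric quasisymmetric to }\rho\}=\max\{D(f),Q\}.$$

To see that $Q$ is a statistical barrier we must exclude trivial targets such as constants. We ask only that a target distinguish a ball from its surroundings.

**Definition 4.** A **bump** for $B(z,r)$, $0<r\le1$, is a function $\phi:\mathcal X\to[0,1]$ with $\phi(x)=1$ when $\rho(x,z)\le r$ and $\phi(x)=0$ when $\rho(x,z)\ge2r$. It is an **$(\alpha,\lambda)$-bump** if also $|\phi(x)-\phi(y)|\le\lambda(\rho(x,y)/r)^\alpha$.

**Theorem 4.** *Let $\rho$ be regular.*

*(a) Suppose $Q>0$, and fix $\alpha,\lambda>0$. There is $c>0$ such that, for every large $n$, there is a ball all of whose $(\alpha,\lambda)$-bumps satisfy*
$$R_n(\phi)\ge c\,(n\log n)^{-2/(2+Q)}.$$

*(b) For every $p>Q$ there are $\alpha,\lambda,C$ such that every ball has an $(\alpha,\lambda)$-bump with $R_n(\phi)\le Cn^{-2/(2+p)}$ for all $n$.*

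Call $\mathcal X$ *self-similar* if there is $L$ such that every ball $B(z,3r)$ with $r\le1$, given the metric $\rho/r$, has an $L$-bi-Lipschitz embedding into $\mathcal X$. On such spaces the barrier applies to fixed targets.

**Corollary 2.** *Let $\rho$ be regular. For every $p>Q$, the Hölder targets with $D(f)\le p$ are uniformly dense among all targets. If $\mathcal X$ is also self-similar, there are points $x_0\ne x_1$ such that every Hölder target with $f(x_0)\ne f(x_1)$ has $D(f)\ge Q$.*

The following values are known [17, 19].

| Space | Metric dimension $d$ | Conformal dimension $Q$ |
|---|---|---|
| Euclidean cube | $d$ | $d$ |
| Product of middle-third Cantor sets | arbitrarily large | $0$ |
| Sierpiński gasket | $1.58\ldots$ | $1$ |
| Sierpiński carpet | $1.89\ldots$ | between $1.70$ and $1.81$ |

On the gasket, for instance, the Lipschitz rate has exponent about $0.56$. Algorithm 1 attains every exponent below $2/3$ on a dense set of targets. No learner attains an exponent above $2/3$, uniformly over streams, on a dense set of Hölder targets.

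## 4 Analysis

Sections 4.1 and 4.2 contain the statistical arguments, and Sections 4.3 and 4.4 the geometric ones.

### 4.1 Bound on $L_2$ Error

Theorem 1 is the case $r=1$ of the following lemma.

**Lemma 3.** *Let $0<r\le1$. Suppose the target $f$ vanishes outside a ball of radius $2r$ and satisfies $|f(x)-f(y)|\le\lambda(\rho(x,y)/r)^\alpha$. Then Algorithm 1, run with radii $r_j=r8^{-j}$, satisfies the bound of Theorem 1 with $C$ independent of $r$.*

*Proof.* Put $\epsilon=\epsilon_n(f)+n^{-1/2}$, so that $M_f(\epsilon)\le n\epsilon^2$. Let $j(x)$ be the least $j\ge0$ with $\omega_f(x,4r_j)\le\epsilon$. The Hölder condition gives $j(x)\le J$ for some $J=\mathcal O(\log n)$. The risk never exceeds $4$, so we may assume $n$ is so large that $J\le H(\lfloor n/4\rfloor)$.

Let $S_j$ be the set of $x$ such that $j(x)=j$ and $f$ does not vanish identically on $B(x,4r)$. The set $S_0$ lies in a ball of radius $6r$, so it meets at most $N_0=C$ cells of level $0$. For $j\ge1$, points of $S_j$ have $\omega_f(x,4r_{j-1})>\epsilon$. By (P2), $S_j$ meets at most $N_j=CM_f(\epsilon)$ cells of level $j$.

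*Pointwise error.* The cells depend only on the inputs, and there are at most $n(H(n)+1)$ of them. Apply Hoeffding's inequality conditionally on the inputs. With probability $1-\mathcal O(n^{-2})$, the interval of every cell contains the average of $f$ over the samples assigned to it. Work on this event.

If $f$ vanishes on $B(x,4r)$, every interval met by the query contains $0$, and $f_n(x)=0=f(x)$.

Otherwise $x\in S_j$ for some $j\le J$. Let $k_j(x)$ be the count of its level-$j$ cell, or $0$ if it has none. If $k_j(x)\ge1$, then after level $j$,
$$|v-f(x)|\le\epsilon+12\sqrt{\ln n/k_j(x)}.$$
Each later interval contains a point $w$ with $|w-f(x)|\le\epsilon$. Projection onto that interval moves $v$ to a point between $v$ and $w$, so the bound persists. If $k_j(x)=0$, the final error is at most $2$. In both cases,
$$|f_n(x)-f(x)|^2\le2\epsilon^2+\frac{288\ln n}{\max\{1,k_j(x)\}}.\tag{1}$$

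*Integration.* Fix $j\le J$. Let $U_t$ be the expected $\mu$-mass of the part of $S_j$ lying in no level-$j$ cell at time $t$. The sequence $U_t$ is nonincreasing. For $t\ge\lfloor n/4\rfloor$, it is the probability that $x_{t+1}$ lies in $S_j$ and creates a level-$j$ cell. These probabilities sum to at most $N_j$, so $U_{\lfloor n/2\rfloor}\le4N_j/n$.

Now let $A$ be a level-$j$ cell created at time $s\le n/2$. Given $x_1,\dots,x_s$, its count at time $n$ is $k=1+\mathrm{Bin}(n-s,\mu(A))$. Hence the conditional expectation of $\mu(A)/k$ is at most $1/(n-s+1)\le2/n$. Summing over the cells that meet $S_j$ gives
$$\mathbb E\int_{S_j}\frac{d\mu(x)}{\max\{1,k_j(x)\}}\le\frac{6N_j}n.$$
By (1), the risk is at most
$$2\epsilon^2+\frac{C\ln n}{n}\big(1+JM_f(\epsilon)\big)=\mathcal O(\epsilon^2\log^2n).\qquad\square$$

### 4.2 Lower-bound

The idea is to place mass on one point from each of many well-separated pairs. Approximate distances cannot reveal which point was chosen, so the learner must decide from the labels.

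Put $K=2\kappa/(\kappa-1)$. Consider a countable set $F\subset\mathcal X$ in which each $a$ has a partner $a^*$ with $\Delta_a=|f(a)-f(a^*)|>0$. Assume
$$\rho(a,b)\ge K\max\{\rho(a,a^*),\rho(b,b^*)\}\qquad(a\ne b\in F).\tag{2}$$

**Lemma 4.** *Let $\pi$ be a probability vector on $F$, and fix a learner. There are streams for $f$ indexed by $\sigma\in\{0,1\}^F$, and numbers $e_{n,a}(\sigma)\in[0,1]$, with the following property. Let $G\subset F$ be such that $\pi_a=1/(n\Delta_a^2)$ for all $a\in G$. Then the risk at time $n$ on stream $\sigma$ is at least*
$$\frac1{4n}\sum_{a\in G}e_{n,a}(\sigma),$$
*and $\mathbb E_\sigma e_{n,a}(\sigma)\ge1/4$ for each $a\in G$ when $\sigma$ is uniform.*

*Proof.* Let $\xi_a$ be $a$ or $a^*$ according to $\sigma_a$, and give it mass $\pi_a$. Labels take the values $\pm2$, with mean $f$. Report $\rho'(\xi_a,\xi_b)=\rho(a,b)$. By (2),
$$|\rho(\xi_a,\xi_b)-\rho(a,b)|\le(1-1/\kappa)\rho(a,b),$$
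so $\rho/\kappa\le\rho'\le\kappa\rho$ on these points. The formula
$$\rho'(x,y)=\min\Big\{\kappa\rho(x,y),\ \inf_{a,b\in F}\big[\kappa\rho(x,\xi_a)+\rho(a,b)+\kappa\rho(\xi_b,y)\big]\Big\}$$
extends $\rho'$ to a metric on $\mathcal X$ with the same bounds.

Reveal to the learner the index in $F$ of each sample and of the query. These indices determine all reported distances, and their law does not depend on $\sigma$. Let $e_{n,a}(\sigma)$ be the probability that the prediction at index $a$ is wrong by at least $\Delta_a/2$. The risk is at least $\sum_a\pi_a\Delta_a^2e_{n,a}(\sigma)/4$, which gives the first claim.

Both label probabilities lie in $[1/4,3/4]$. For $a\in G$, flipping $\sigma_a$ therefore changes the law of the observations by a Kullback–Leibler divergence of at most $n\pi_a\Delta_a^2/3=1/3$. By Pinsker's inequality the total variation distance is below $1/2$. Every prediction is at least $\Delta_a/2$ away from one of $f(a),f(a^*)$, so the two error probabilities sum to at least $1/2$. $\square$

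*Proof of Theorem 2.* We may assume $\delta_n=\epsilon_n(f)/2>0$. Then $M_f(\delta_n)>n\delta_n^2$. By (P1), there are a constant $c_1\in(0,1]$, a radius $s_n$, and a $3Ks_n$-separated set $F_n$ of size $k_n=\lceil c_1n\delta_n^2\rceil$ whose points have partners with
$$\rho(a,a^*)\le s_n,\qquad\Delta_a>\delta_n.$$

(a) Give $k_n-1$ of these points the masses $1/(n\Delta_a^2)$, which sum to at most $1$. Give the remaining mass to the last point. Lemma 4 yields $R_n(f)\ge(k_n-1)/(16n)$.

(b) Now $k_n\to\infty$, so $s_n\to0$ by compactness. Pass to a subsequence along which the uniform distributions on $F_n$ converge weakly to a probability measure $\nu$. We choose times $n_i$ from this subsequence, and sets $G_i\subset F_{n_i}$, such that
$$E_i=\bigcup_{a\in G_i}B(a,Ks_{n_i})\quad\text{satisfies}\quad\nu(E_i)\le2^{-i-2}.$$

Suppose the earlier choices are made. The set $E_1\cup\dots\cup E_{i-1}$ is closed and has $\nu$-mass at most $1/4$. By the portmanteau theorem, at least half of $F_n$ lies outside it for large $n$ in the subsequence. Choose such an $n_i$, larger than the earlier times, with $s_{n_i}$ below the earlier radii, $k_{n_i}\ge2^{i+3}$ and $\beta_{n_i}\le4^{-i}$.

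The balls $B(a,Ks_{n_i})$, $a\in F_{n_i}$, are disjoint. Among the points outside the earlier sets, let $G_i$ consist of the $\lfloor2^{-i-3}k_{n_i}\rfloor$ whose balls have the least $\nu$-mass. Then $\nu(E_i)\le2^{-i-2}$, as required.

The union $F=\bigcup_iG_i$ satisfies (2). Give each $a\in G_i$ the mass $1/(n_i\Delta_a^2)$. Since $k_{n_i}\le2n_i\delta_{n_i}^2$, the mass of $G_i$ is at most $2^{-i-2}$. Add the unused mass to one point of $G_1$.

For $i\ge2$, let $g_i(\sigma)\in[0,1]$ be the average of $e_{n_i,a}(\sigma)$ over $G_i$. Lemma 4 gives $\mathbb E_\sigma g_i\ge1/4$. By Fatou's lemma applied to $1-g_i$, some $\sigma$ has $\limsup_ig_i(\sigma)\ge1/4$. On that stream the risk at time $n_i$ is at least
$$\frac{|G_i|}{4n_i}g_i(\sigma)\ge c\,2^{-i}\epsilon_{n_i}(f)^2g_i(\sigma).$$
Since $\beta_{n_i}\le4^{-i}$, the claim follows. $\square$

### 4.3 Changing the Metric

The next lemma magnifies a regular space around countably many points at once, while controlling its dimension.

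**Lemma 5.** *Let $\rho$ be $q$-regular and $0<\gamma<q<p$. Let $z_i\in\mathcal X$ and $c_i\ge0$, with $0<\sum_ic_i<\infty$. Put*
$$V(x,t)=t^q\sum_ic_i\big(\rho(x,z_i)+t\big)^{\gamma-q}.$$
*There is a $p$-regular metric $\theta$, quasisymmetric to $\rho$, such that*
$$\theta(x,y)^p\asymp V(x,\rho(x,y))\qquad(x\ne y).\tag{3}$$

*Proof.* Let $m$ be a $q$-regular measure and set $d\nu=\sum_ic_i\rho(\cdot,z_i)^{\gamma-q}\,dm$. For bounded $t$, uniformly in $x$ and $z$,
$$\int_{B(x,t)}\rho(y,z)^{\gamma-q}\,dm(y)\asymp t^q(\rho(x,z)+t)^{\gamma-q}.$$
The lower bound is immediate, as is the upper bound when $\rho(x,z)\ge2t$. In the remaining case, summing over dyadic annuli in $B(z,3t)$ gives $\mathcal O(t^\gamma)$. Hence $\nu(B(x,t))\asymp V(x,t)$. Also, term by term,
$$L^\gamma V(x,t)\le V(x,Lt)\le L^qV(x,t)\qquad(L\ge1).\tag{4}$$

Any metric satisfying (3) is quasisymmetric to $\rho$, by (4). It is also $p$-regular. Indeed, given $0<u\le\operatorname{diam}_\theta\mathcal X$, solve $V(x,t)=u^p$. This $t$ is bounded because $V(\cdot,1)\asymp\sum_ic_i$. By (3) and (4), the $\theta$-ball of radius $u$ about $x$ lies between $B(x,t/C)$ and $B(x,Ct)$. Its $\nu$-mass is thus of order $u^p$. It remains to find a metric satisfying (3).

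*Case $p\ge1$.* Embed $\mathcal X$ isometrically in a Banach space. Put $\beta=\gamma/q$ and $S(u)=\|u\|^{\beta-1}u$, with $S(0)=0$. If $u\neq 0$ and $t=\|v\|/\|u\|\le1$, then
$$\big\|S(u)-S(v)-\|u\|^{\beta-1}(u-v)\big\|=\|u\|^\beta(t^\beta-t)\le(1-\beta)\|u\|^{\beta-1}\|u-v\|,$$
because $t^\beta-t\le(1-\beta)(1-t)$. Thus $\|S(u)-S(v)\|\asymp\|u\|^{\beta-1}\|u-v\|$ (compare [20]).

Since $\max\{\rho(x,z),\rho(y,z)\}\asymp\rho(x,z)+\rho(x,y)$, the metrics $\theta_i(x,y)=\|S(x-z_i)-S(y-z_i)\|$ satisfy, uniformly in $i$,
$$\theta_i(x,y)^q\asymp\rho(x,y)^q\big(\rho(x,z_i)+\rho(x,y)\big)^{\gamma-q}.$$
Each $\theta_i^{q/p}$ is a metric, as $q<p$. By Minkowski's inequality, $\theta=(\sum_ic_i\theta_i^q)^{1/p}$ is a metric too, and it satisfies (3).

*Case $p<1$.* Here $q<1$. Let $R=\rho(x,y)$ and $t\le R$. A chain from $x$ to $y$ with steps at most $t$ contains at least of order $R/t$ points of $B(x,R)$ that are $t$-separated. Regularity allows only $\mathcal O((R/t)^q)$ such points, so $t\ge R/C$. Hence the ultrametric $\tilde\rho(x,y)$, defined as the infimum over chains of the largest step, is comparable to $\rho$.

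Let $\theta(x,y)^p$ be the $\nu$-mass of the smallest $\tilde\rho$-ball containing $x$ and $y$. For any $w$, this ball lies in the corresponding ball of $(x,w)$ or of $(w,y)$. So $\theta$ is an ultrametric, and it satisfies (3). $\square$

*Proof of Theorem 3.* Suppose $f$ is Lipschitz for a $p$-regular metric $\theta$ quasisymmetric to $\rho$. Then $Q\le p$. Take a set counted by $M_f(\epsilon)$, with partners $a^*$. For distinct points $a,b$ of this set we have $\rho(a,a^*)\le\rho(a,b)$, and so
$$\theta(a,b)\ge\theta(a,a^*)/\eta(1).\tag{5}$$
The right side is at least a multiple of $\epsilon$. Thus $M_f(\epsilon)=\mathcal O(\epsilon^{-p})$ and $D(f)\le p$.

Conversely, let $p>\max\{D(f),Q\}$. Choose a $q$-regular metric $\rho_0$ of diameter $1$, quasisymmetric to $\rho$, with $q<p$. By Lemma 1, $f$ is Hölder for $\rho_0$.

Passing to $\rho_0$ does not increase $D(f)$. To see this, take a set counted by $M_f(\epsilon)$ in the metric $\rho_0$. As in (5), its points satisfy $\rho(a,b)\ge\rho(a,a^*)/C$. The Hölder condition puts $\rho(a,a^*)$ in one of $\mathcal O(\log(1/\epsilon))$ dyadic ranges. By (P2), each range accounts for at most $CM_f(\epsilon)$ points, with $M_f$ now computed in $\rho$.

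We may therefore assume that $\rho$ itself is $q$-regular. Let $\alpha$ be a Hölder exponent of $f$, and fix $p_0\in(D(f),p)$.

For $j\ge0$, let $Z_j$ be a maximal $2^{-j}$-separated set. For $z\in Z_j$ put $o_{j,z}=\omega_f(z,2^{1-j})$. By (P2), at most $C\epsilon^{-p_0}$ of these numbers exceed $\epsilon$, and none exceeds $C2^{-j\alpha}$. Integrating against $p\epsilon^{p-1}d\epsilon$ gives
$$\sum_{z\in Z_j}o_{j,z}^p\le C2^{-j\alpha(p-p_0)}.$$
Choose $0<\gamma<\min\{q,\alpha(p-p_0)\}$. The weights $c_{j,z}=2^{j\gamma}o_{j,z}^p$ are then summable. Apply Lemma 5 to them, adding one positive weight if they all vanish.

Let $2^{-j-1}<\rho(x,y)\le2^{-j}$, and take $z\in Z_j$ within $2^{-j}$ of $x$. The single term $(j,z)$ in (3) gives
$$\theta(x,y)^p\ge c\,c_{j,z}2^{-j\gamma}=c\,o_{j,z}^p\ge c\,2^{-p}|f(x)-f(y)|^p.$$
So $f$ is Lipschitz for $\theta$. $\square$

### 4.4 Bounds in Terms of Conformal Dimension

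We use one direction of the characterization of $Q$ by combinatorial modulus.

**Lemma 6** ([6]; see also [21]). *Let $\rho$ be regular. There are $b,\Lambda>1$ and maximal $b^{-l}$-separated sets $X_l$, $l\ge0$, with the following property. For $z\in X_i$, call $w:X_{i+k}\to[0,\infty)$ admissible if its sum is at least $1$ along every chain in $X_{i+k}$ that has steps at most $\Lambda b^{-i-k}$, starts in $B(z,b^{-i})$, and ends at distance at least $2b^{-i}$ from $z$. If $p>0$ and*
$$\lim_{k\to\infty}\ \sup_{i,\ z\in X_i}\ \inf_{w\text{ admissible}}\ \sum_xw(x)^p=0,$$
*then $Q\le p$.*

The key step is that bumps which are simple at a single accuracy $\epsilon$ can be combined into bumps which are simple at all scales.

**Lemma 7.** *Let $\rho$ be regular and fix $\alpha,\lambda>0$. There is $C_1$ with the following property. Let $0<\epsilon\le1/8$, $M\ge1$ and $p>0$ satisfy*
$$C_1M\ln(1/\epsilon)\,(4\epsilon)^p\le1/2.$$
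*If every ball has an $(\alpha,\lambda)$-bump with $M_\phi(\epsilon)\le M$, then $Q\le p$.*

*Proof.* Fix $h=b^{-l}$ and define the energy
$$\mathcal E(u)=\sum_{x\in X_l}\omega_u(x,\Lambda h)^p.$$
Let $\operatorname{cap}(z,r)$ be the infimum of $\mathcal E(u)$ over all bumps $u$ for $B(z,r)$, with no continuity required. Let $J\ge1$ be the least integer with $\lambda(3\cdot2^{-J})^\alpha\le\epsilon$. Put $L=\Lambda2^J$ and define $\tau>0$ by $L^\tau=2$. We claim that
$$\operatorname{cap}(z,r)\le A(h/r)^\tau\qquad(h\le r\le1),\tag{6}$$
with $A$ independent of $h,z,r$. For any bump $u$, the weight $\omega_u(\cdot,\Lambda h)$ is admissible for the corresponding ball. So (6) and Lemma 6 will finish the proof.

If $r\le Lh$, doubling bounds the energy of the indicator of $B(z,r)$ by a constant, which we call $A/2$. This gives (6) in that range. We continue by induction on dyadic ranges of $r$. Let $r>Lh$, and assume (6) for radii at most $r/2$.

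*A cover.* Let $\phi$ be the given bump for $B(z,r)$. For $x\in B(z,2r)$, let $j(x)\le J$ be the least $j\ge1$ with $\omega_\phi(x,3\cdot2^{-j}r)\le\epsilon$. For each $j$, take a maximal $2^{-j}r$-separated subset of $\{x:j(x)=j\}$, and center balls of radius $2^{-j}r$ at its points.

Call the resulting balls $B(z_i,t_i)$, $i\le N$. They cover $B(z,2r)$ and satisfy
$$\Lambda h\le2^{-J}r\le t_i\le r/2,\qquad\omega_\phi(z_i,3t_i)\le\epsilon.$$
Level $j=1$ contributes a bounded number of balls. By the minimality of $j(x)$ and (P2), each other level contributes at most $CM$. Hence $N\le C_1M\ln(1/\epsilon)$, which fixes $C_1$.

*Gluing.* Let $\psi_i$ be any bump for $B(z_i,t_i)$. Put $u_i=\phi(z_i)-2\epsilon(1-\psi_i)$ and
$$u(x)=\max\big(\{0\}\cup\{u_i(x):\psi_i(x)>0\}\big).$$
Every term in this maximum is at most $\phi(x)+\epsilon$. Each $x\in B(z,2r)$ has $\psi_i(x)=1$ for some $i$, and $\phi$ vanishes elsewhere. Therefore $|u-\phi|\le\epsilon$ on $\mathcal X$.

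Let $\rho(x,y)\le\Lambda h$ and $u(x)>u(y)$. Then $u(x)=u_i(x)$ for some $i$ with $\psi_i(x)>0$, and so $y\in B(z_i,3t_i)$. We have $u(y)\ge u_i(y)$. This holds by definition if $\psi_i(y)>0$, and otherwise
$$u(y)\ge\phi(y)-\epsilon\ge\phi(z_i)-2\epsilon=u_i(y).$$
It follows that
$$|u(x)-u(y)|\le2\epsilon\max_i|\psi_i(x)-\psi_i(y)|\qquad\text{whenever }\rho(x,y)\le\Lambda h.$$

The function $(u-\epsilon)/(1-2\epsilon)$, clipped to $[0,1]$, is a bump for $B(z,r)$. Its energy is at most $(4\epsilon)^p\sum_i\mathcal E(\psi_i)$. Take infima over the $\psi_i$, and use the induction hypothesis with $t_i\ge r/L$:
$$\operatorname{cap}(z,r)\le(4\epsilon)^pN\cdot2A(h/r)^\tau\le A(h/r)^\tau.\qquad\square$$

*Proof of Theorem 4.* (a) For small $\epsilon$ put
$$M=\frac{(4\epsilon)^{-Q}}{4C_1\ln(1/\epsilon)}\ge1.$$
The numerical condition of Lemma 7 holds for some $p$ slightly below $Q$, and for this $p$ the conclusion is false. So there is a ball all of whose $(\alpha,\lambda)$-bumps have $M_\phi(\epsilon)>M$.

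Take $\epsilon=c_2(n\ln n)^{-1/(2+Q)}$. If $c_2$ is small, then $M\ge n\epsilon^2$ for all large $n$, and hence $\epsilon_n(\phi)\ge\epsilon$. Apply Theorem 2(a). The term $1/n$ is negligible because $Q>0$.

(b) Choose a $q$-regular metric $\theta$ quasisymmetric to $\rho$, with $q<p$. Fix $B(z,r)$. If $O=\{y:\rho(y,z)\ge2r\}$ is empty, take $\phi=1$. Otherwise let $s>0$ be the $\theta$-distance from $B(z,r)$ to $O$, attained at $x_0\in B(z,r)$ and $y_0\in O$. Put
$$\phi(x)=\big(1-\theta(x,B(z,r))/s\big)_+.$$
The set $B(z,3r)\cup\{y_0\}$ has $\rho$-diameter between $r$ and $6\rho(x_0,y_0)$. Applying Lemma 1 to its subsets $\{x_0,y_0\}$ and $\{x,y\}$ gives
$$\theta(x,y)\le2\eta(6)\,s\,\eta\big(2\rho(x,y)/r\big)\qquad(x,y\in B(z,3r)).\tag{7}$$
Two points within distance $r$ at which $\phi$ differs both lie in $B(z,3r)$. So (7) shows that $\phi$ is an $(\alpha,\lambda)$-bump, with parameters independent of the ball.

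Consider a $t$-separated subset of $\{x:\omega_\phi(x,t)>\epsilon\}$, where $\epsilon<1$. If $t\ge r$, it lies in $B(z,3t)$ and has bounded size. If $t<r$, it lies in $B(z,3r)$, whose $\theta$-diameter is $\mathcal O(s)$ by (7). By (5) it is $(\epsilon s/\eta(1))$-separated for $\theta$. Thus $M_\phi(\epsilon)\le C\epsilon^{-q}$, uniformly over balls. Lemma 3 now gives $R_n(\phi)=\mathcal O(n^{-2/(2+q)}\log^2n)$ uniformly, which suffices since $q<p$. $\square$

*Proof of Corollary 2.* Let $\theta$ be as in part (b) above. The $\theta$-Lipschitz targets are uniformly dense. They are Hölder by Lemma 1 and have $D(f)\le p$ by Theorem 3.

For the second claim we may assume $Q>0$. Suppose, to the contrary, that the Hölder targets with $D(f)<Q$ separate points. Let $L$ be the self-similarity constant. By compactness, there are finitely many such targets $g_1,\dots,g_k$ and a $\delta>0$ with
$$\max_i|g_i(x)-g_i(y)|\ge\delta\qquad\text{whenever }\rho(x,y)\ge1/L.$$

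Given $B(z,r)$, let $T$ be the embedding of $B(z,3r)$, and put $G=(g_1,\dots,g_k)\circ T$. On $B(z,3r)$ define
$$\phi(x)=\Big(1-\delta^{-1}\inf_{y\in B(z,r)}\|G(x)-G(y)\|_\infty\Big)_+,$$
and set $\phi=0$ elsewhere. This is an $(\alpha,\lambda)$-bump with parameters independent of the ball.

As before, scales $t\ge r$ contribute a bounded amount to $M_\phi(\epsilon)$. At smaller scales, a variation of $\phi$ above $\epsilon$ forces a variation of some $g_i\circ T$ above $\delta\epsilon$. Applying (P2) to the images under $T$ gives
$$M_\phi(\epsilon)\le C\Big(1+\sum_iM_{g_i}(\delta\epsilon)\Big)=\mathcal O(\epsilon^{-p_0})$$
for some $p_0<Q$, uniformly over balls. Lemma 7, with $p\in(p_0,Q)$ and $\epsilon$ small, gives $Q\le p$. This is a contradiction. $\square$

## 5 Conclusions

With approximate distances and arbitrary marginals, one streaming tree is nearly optimal at every Hölder target on a compact doubling space. On regular spaces, the gain from smoothness amounts to a quasisymmetric reduction of dimension, down to the conformal dimension. For uniformly Hölder bumps, no learner passes that limit.

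Three questions remain. Our hard marginals are atomic, and we have not determined the optimal rate at a target when the marginal is a fixed regular measure. We keep $\kappa$ fixed, so the transition to exact distances is not described. Finally, we do not know how much of the factor $\log^2n$ is necessary.
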